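# GLOBALLY OPTIMAL ROBUST ROTATION AVERAGING IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust rotation averaging estimates $N$ orientations from relative rotations, most of which may be wrong. Existing methods that certify an outlier-rejecting objective either search an exponential tree or solve a relaxation that is not known to be tight. We prove that the exact global minimiser of truncated least squares over $\mathrm{SO}(3)^N$ can be computed and certified in polynomial time on randomly corrupted expander graphs. The solver never certifies a wrong answer, whatever the measurements, and under the random model it succeeds with probability $1-O(N^{-2})$. On the complete graph with tolerance $\varepsilon$, an inlier fraction of order $\max\{\varepsilon^3,\sqrt{\log N/N}\}$ suffices. The tolerance, noise level and outlier rate may all stay fixed as $N$ grows, and no margin is assumed between accepted and rejected residuals. The proof reduces the continuous problem exactly to a set function on the borderline edges, then shows that safe pruning of random blocks of logarithmic size decides every such edge. We also prove that computing the maximum-consensus count remains NP-hard within the same class of random models.

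## 1 INTRODUCTION

Rotation averaging recovers orientations $R_1,\dots,R_N$ from measurements $\tilde R_{ij}\approx R_jR_i^\top$ on a graph. It is a basic step of Structure from Motion, scan registration and cryo-electron microscopy, where outliers can be the majority. Two objectives are standard for rejecting them. *Maximum consensus* counts the residuals below a tolerance $\varepsilon$. *Truncated least squares* (TLS) sums the squared residuals, each capped at $\varepsilon^2$. Both are intractable in the worst case (Chin et al., 2018; Antonante et al., 2022).

Anonymous (2027) proposes to certify the coupled problem by separating the discrete choice of inliers from the least-squares fit that follows. That paper brackets the consensus count between two integers and proves that subdivision closes the bracket for all but finitely many tolerances. The search is exponential in the worst case, so on larger graphs it runs inside a heuristically chosen region. In 21 of the 40 instances of its Appendix B.2, the count certified over that region is below the count of the ground truth. This leaves open whether a robust optimum can be certified over *all* of $\mathrm{SO}(3)^N$ in polynomial time.

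An accurate estimate does not settle the question, because outliers also fall near the tolerance. A rough count shows the difficulty. Suppose a fraction $p$ of the edges are inliers and each node has $D$ of them. Accepting an edge lowers its own residual by about $\varepsilon/D$, so an edge that close to the tolerance is self-consistent whether accepted or rejected. One expects on the order of $N\varepsilon^3/p$ such edges. They all interact through the least-squares fit, and an exact solver must choose among exponentially many combinations.

We show that this choice can be made efficiently. There are two contributions:

1. **An exact polynomial-time solver for TLS rotation averaging** (Theorem 1). Its certificate is global and valid for arbitrary measurements. It succeeds with high probability with noisy inliers and an outlier rate that may tend to one.
2. **A separation between the two objectives** (Theorem 8). In the same class of models, the consensus count can be bracketed globally within a small relative error, but closing the bracket in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

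## 2 RELATED WORK

**Certifiable estimation.** Semidefinite relaxations of least-squares synchronization are tight at low noise (Eriksson et al., 2018; Zhong & Boumal, 2018; Rosen et al., 2019). Lajoie et al. (2019) and Yang & Carlone (2021) relax the truncated objective. The latter observe exactness for multiple rotation averaging at high outlier rates, but do not prove that it occurs. Peng et al. (2022) prove tightness results for *one* rotation when the outliers are separated from the truncation level. Exact methods for truncated regression are polynomial in fixed dimension (Lauer, 2018) or use branch and bound (Meng et al., 2026). To our knowledge, no polynomial-time guarantee was known for the coupled problem with noise and with outliers at the tolerance.

**Robust recovery.** Singer (2011), Wang & Singer (2013) and Lerman & Shi (2022) bound the distance from an estimate to the truth, which does not identify the optimum of a truncated loss. Our first stage uses two tools from this literature: higher group representations (Gao & Zhao, 2019; Bandeira et al., 2020) and leave-one-out eigenvector analysis (Zhong & Boumal, 2018).

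**Discrete inference with random data.** Our pruning test is a block form of dead-end elimination (Desmet et al., 1992; Zintchenko et al., 2014; Shekhovtsov et al., 2015). Near-ties are controlled as in the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Gamarnik et al. (2009) and Helmuth et al. (2021) obtain approximation algorithms from strong random fields on sparse interaction graphs. Here every pair of variables interacts, the randomness enters nonlinearly, and the answer must be exact. Our blocks come from a random contraction related to that of Karger (1993), and we bound their cuts by tree cuts as in Räcke (2008).

## 3 TRUNCATED LEAST SQUARES, REDUCED AND CERTIFIED

### 3.1 Problem: Which Optimum Can Be Certified?

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes and $M$ edges. Each edge $e=(i,j)$ carries a measurement $\tilde R_e$. Write $d$ for the bi-invariant angular metric, $|Z|=d(Z,\mathrm{Id})$, and $r_e(\boldsymbol R)=d(\tilde R_e,R_jR_i^\top)$. The two objectives are

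$$F(\boldsymbol R)=\sum_{e}\min\{r_e(\boldsymbol R),\varepsilon\}^2,\qquad C_\varepsilon(\boldsymbol R)=\#\{e:r_e(\boldsymbol R)\le\varepsilon\}.\tag{1}$$

Both are invariant under the gauge $R_i\mapsto R_iQ$. Put $C^*_\varepsilon=\max C_\varepsilon$.

**Model.** Let $\tilde R_e=R_j^*Z_e^*R_i^{*\top}$. Independently for each edge, $Z_e^*$ is drawn from an unknown inlier law $\nu_e$ with probability $p$, and otherwise from the Haar measure $\mu$. Fix a degree parameter $\Delta$ and an integer $T\ge1$, and set

$$\eta=c_0T^{-3},\qquad D=p\Delta,$$

where $c_0$ is a small absolute constant. Our hypotheses are as follows.

* **(H1) Expansion.** All degrees lie in $(1\pm\eta)\Delta$. With $\lambda=N^{-1/T}$, we have $\Delta^{-1/2}\le\lambda$, and the adjacency matrix satisfies $\|A-\frac\Delta N\mathbf 1\mathbf 1^\top\|\le\lambda\Delta$.
* **(H2) Inlier rate.** $\varepsilon\ge1/N$ and $p\ge\max\{\eta^{-2}\varepsilon^3,\ \eta^{-1}\sqrt{\log N/\Delta}\}$.
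* **(H3) Inlier noise.** $\nu_e(|Z|>\eta\varepsilon)\le\eta^2$, and $p\nu_e\le(1-p)\mu$ as measures on the shell $\varepsilon/4\le|Z|\le3\varepsilon$.

The last condition says that a residual near the tolerance is at least as likely to come from an outlier as from an inlier. The laws $\nu_e$ may be biased, anisotropic and different on every edge. Their tails may describe mutually consistent wrong rotations.

**Theorem 1 (Exact global optimum in polynomial time).** *There are an absolute constant $c_0>0$ and a randomised algorithm with the following properties. Given a graph, measurements, and parameters $\varepsilon,p,\Delta,T$ satisfying (H1) and (H2), it runs in time $N^{O(1)}$ and either returns an edge set or declines.*

*(a) For arbitrary measurements, if it returns, then $F$ has a unique minimiser over $\mathrm{SO}(3)^N$ up to gauge. The returned set is exactly $\{e:r_e\le\varepsilon\}$ at that minimiser. The minimiser can then be computed to $k$ digits in time polynomial in $N$ and $k$.*

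*(b) Under the model and (H3), with probability $1-O(N^{-2})$ the algorithm returns, and the minimiser is, up to gauge, within $O(T^2\eta\varepsilon)$ of $\boldsymbol R^*$ at every node.*

The exponent in the running time is absolute. We describe the algorithm in real arithmetic. All its thresholds tolerate inverse-polynomial errors, so polynomially many digits suffice.

**What the hypotheses allow.** Large complete graphs have $T=2$, and Erdős–Rényi graphs of mean degree $N^\alpha$ have $T=O(1/\alpha)$. On these graphs $\eta$ is a constant. Gaussian noise of scale $\sigma$ satisfies (H3) once
$$\sigma\le c\,\eta\varepsilon\Big/\sqrt{\log\tfrac1{\varepsilon(1-p)}}$$
for a small absolute $c$. Thus every fixed outlier rate in $(0,1)$ is covered, with a fixed tolerance and fixed positive noise. Expanders with a constant spectral gap have $T=O(\log N)$, and polylogarithmic degree suffices. Up to the factor $\eta^{-1}\sqrt{\log N}$, the second bound on $p$ is the scale at which spectral synchronization starts to correlate with the truth (Singer, 2011).

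Below, implied constants are absolute and do not depend on $c_0$, which is chosen last. Appendix A contains the proofs of the supporting statements.

### 3.2 From Rotations to a Set Function

**Blurring.** Put $h=\eta\varepsilon$. For each edge, draw $Y_e$ Haar-uniformly from the ball of radius $h$ around $\tilde R_e$. All preparatory decisions use $Y$ alone. Given $Y$, the measurements retain some randomness, which the final stage of the analysis needs. The objective always uses the original measurements.

**The incumbent.** Let $\rho_m$ be the real irreducible representation of dimension $2m+1$. For an edge set $S$, let $B_m(S)$ be the symmetric block matrix with block $\rho_m(Y_e)$ in position $(j,i)$ for each $e=(i,j)\in S$. Take $\ell=\lceil1/\varepsilon\rceil$. Let $V$ hold orthonormal eigenvectors for the top $2\ell+1$ eigenvalues of $B_\ell(\mathcal E)$, and let $V_i$ be its square blocks. Choose $\hat R_i$ in an $h$-net of $\mathrm{SO}(3)$ to minimise $\|\rho_\ell(\hat R_i)-NV_iV_1^\top\|$.

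We use coordinates centred at the incumbent:
$$R_i=\hat R_iX_i,\qquad Z_e=\hat R_j^\top\tilde R_e\hat R_i,\qquad \hat Z_e=\hat R_j^\top Y_e\hat R_i.$$
Then $r_e=d(Z_e,X_jX_i^\top)$ and $d(Z_e,\hat Z_e)\le h$.

**Four checks.** Put $\delta=C_1T\eta$ for a large absolute constant $C_1$. Divide the edges into three classes:

* the *core* $\mathcal I$, where $|\hat Z_e|\le\delta\varepsilon$;
* the *ambiguous* edges $\mathcal A$, where $\delta\varepsilon<|\hat Z_e|\le2\varepsilon$;
* the *far* edges $\mathcal F$, where $|\hat Z_e|>2\varepsilon$.

The *vote* of $e=(i,j)$ is $\hat Z_e$ at $j$ and $\hat Z_e^\top$ at $i$. Let $L$ be the Laplacian of the core, and let $\|\cdot\|_\infty$ denote the largest absolute row sum. The solver checks that:

* **(B1)** the core is connected, has degrees at most $2D$, and $\|L^+\|_\infty\le C_1T/D$;
* **(B2)** each node meets at most $C_1\eta^2D$ ambiguous edges;
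* **(B3)** at each node, each far vote has at most $C_1\eta D$ far votes within distance $4\varepsilon$;
* **(B4)** $\|B_m(\mathcal F)\|\le C_1\eta D$ for $1\le m\le\ell$.

**Lemma 2 (The checks pass).** *Under the model and (H1)–(H3), with probability $1-O(N^{-2})$, conditions (B1)–(B4) hold and $d(\hat R_i,R_i^*R_1^{*\top})=O(T\eta\varepsilon)$ for every $i$.*

The next two statements are deterministic.

**Lemma 3 (Local fits and their interactions).** *Assume (B1) and (B2). There is $\gamma=O(T\delta)$ such that, for each $S\subseteq\mathcal A$, a linearly convergent iteration produces a stationary point $\boldsymbol X(S)$ of $\sum_{e\in\mathcal I\cup S}r_e^2$ with all $|X_i(S)|\le\gamma\varepsilon$. Given $Y$, this point depends only on the measurements in $\mathcal I\cup S$. Define*

$$\Phi(S)=\sum_{e\in\mathcal I\cup S}r_e(\boldsymbol X(S))^2+\varepsilon^2\,(M-|\mathcal I|-|S|).\tag{2}$$

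*There are symmetric weights $J_{ef}\ge0$, computable in polynomial time from $Y$ alone, such that $\sum_fJ_{ef}=O(T\eta^2\varepsilon^2)$ for every $e$, and for distinct $e,f\notin S$,*

$$|\Phi(S\cup\{e,f\})-\Phi(S\cup\{e\})-\Phi(S\cup\{f\})+\Phi(S)|\le J_{ef}.\tag{3}$$

**Theorem 4 (Exact global reduction).** *Assume (B1)–(B4). Then $\min F=\min\Phi$. Every global minimiser of $F$ equals $\boldsymbol X(S)$ up to gauge, for a minimiser $S$ of $\Phi$, and its consensus set is $\mathcal I\cup S$. Moreover,*

$$|\mathcal I|\le C^*_\varepsilon\le|\mathcal I|+O(\eta DN).\tag{4}$$

An ambiguous edge with $|\hat Z_e|\le\varepsilon/2$ has residual below $\varepsilon$ at every $\boldsymbol X(S)$, so the optimum accepts it. Let $U_0$ be the set of the other ambiguous edges. From here on, we regard $\Phi$ as a function on subsets of $U_0$, with $\mathcal A\setminus U_0$ always included.

### 3.3 Safe Pruning of Random Blocks

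This subsection applies to any set function $\Phi$ satisfying (3). Let $n\ge\max\{|U_0|,2^9\}$ and $b=\lceil3\log_2n\rceil$. Add a small number $\zeta>0$ to every $J_{ef}$.

The solver keeps a set $U$ of undecided edges and a set $P\subseteq U_0\setminus U$ of accepted ones. For a nonempty block $C\subseteq U$, define

$$\operatorname{cut}(C)=\sum_{e\in C,\ f\in U\setminus C}J_{ef}.$$

Let $\operatorname{gap}(C)$ be the difference between the two smallest values of $\Phi(P\cup S)$ over $S\subseteq C$, counted with multiplicity.

A *test* of $C$ passes only if $\operatorname{gap}(C)>w$, and always passes if $\operatorname{gap}(C)>2w$, where $w=\max\{\operatorname{cut}(C),\zeta\}$. Evaluating $\Phi$ to accuracy $\zeta/8$ suffices for this. To *fix* a passing block, add its best subset $S$ to $P$ and remove $C$ from $U$.

**Algorithm 1 (Block pruning).** Start with $U=U_0$ and $P=\emptyset$. While $|U|>b$, do the following.

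1. Split $U$ into singleton clusters.
2. While some cluster has at most $b$ elements, take a smallest cluster $K$, breaking ties by a fixed rule. Draw $(e,f)\in K\times(U\setminus K)$ with probability $J_{ef}/\operatorname{cut}(K)$. Merge $K$ into the cluster of $f$, and call $K$ *absorbed*.
3. Test every nonempty subset of every absorbed cluster. Fix one passing block, or decline if there is none.

Finally, if $U\ne\emptyset$, test $U$ itself and either fix it or decline. Return $P$.

There are at most $n$ rounds and $2^b\le2n^3$, so the number of evaluations of $\Phi$ is polynomial.

**Proposition 5 (Pruning is safe).** *If Algorithm 1 returns $P$, then $P$ is the unique minimiser of $\Phi$.*

**Theorem 6 (Pruning finishes).** *Let $\Phi$ depend on independent random variables $(\xi_e)_{e\in U_0}$, and let (3) always hold with deterministic $J$. Suppose that:*

*(i) $\Phi(S)$ does not depend on $\xi_e$ when $e\notin S$;*

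*(ii) for each $e$, each value of the other variables, and each nonempty family of sets containing $e$, the minimum of $\Phi$ over that family falls in any given interval of length $t$ with probability at most $\kappa t$;*

*(iii) $\kappa\sum_fJ_{ef}\le2^{-17}$ for every $e$, before $\zeta$ is added.*

*Then Algorithm 1 with $\zeta=1/(\kappa n^3)$ declines with probability $O(n^{-2})$.*

**Why it holds.** A block fails its test only if it contains a near-tie, which has probability proportional to its cut. The cut is also the denominator of the merging probability, so the two cancel. What remains is a sum of products of $\kappa J_{ef}$ over forests whose trees all have more than $b$ vertices. Condition (iii) makes this sum small.

### 3.4 The Certified Solver

**Stage A: incumbent.** Blur the measurements and compute $\hat{\boldsymbol R}$.

**Stage B: global reduction.** Classify the edges and check (B1)–(B4). Decline if a check fails, and otherwise compute $J$.

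**Stage C: exact classification.** Run Algorithm 1 with $n=N^2$ and with $\kappa$ as in Lemma 7. If it returns $P$, output $\mathcal I\cup(\mathcal A\setminus U_0)\cup P$.

**Lemma 7 (The measurements supply the randomness).** *Assume the model and (H3). Condition on a value of $Y$ for which the conclusions of Lemma 2 hold, and on the measurements outside $U_0$. The measurements in $U_0$ are then independent and satisfy (i) and (ii) with $\kappa=O(1/(\eta\varepsilon^2))$.*

*Proof of Theorem 1.* By (H2), $1/\varepsilon$ and $1/\eta$ are polynomial in $N$, so every stage takes polynomial time. Part (a) follows from Lemma 3, Theorem 4 and Proposition 5. For (b), Lemmas 3 and 7 give $\kappa\sum_fJ_{ef}=O(T\eta)$, which is at most $2^{-17}$ for small $c_0$. Lemma 2 and Theorem 6 then bound the probability of declining. The distance to the truth is at most $\gamma\varepsilon+O(T\eta\varepsilon)=O(T^2\eta\varepsilon)$. □

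### 3.5 Can the Count Be Certified Too?

Under the model, $|\mathcal I|\ge DN/4$ with high probability (Appendix A.1). Hence (4) is a global consensus bracket of relative width $O(\eta)$, obtained in polynomial time. In general it cannot be closed efficiently.

**Theorem 8 (The count stays hard).** *Take $T=2$, and fix rational $p\in(0,1)$ and $\varepsilon>0$ with $\varepsilon^3\le\eta^2p$. Suppose a randomised polynomial-time algorithm computes $C^*_\varepsilon$ with probability at least $2/3$ on all large complete graphs, for every choice of laws $\nu_e$ satisfying (H3). Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Under TLS, each inlier resists small displacements, and this makes the interactions $J$ weak. Under consensus, an inlier is indifferent to any displacement below the tolerance. A faint pattern among the borderline measurements can use that freedom to encode MAX-CUT.

## 4 CONCLUSION

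Truncated least-squares rotation averaging can be solved exactly, with a global certificate, in polynomial time on randomly corrupted expanders. Separating the choice of inliers from the fit thus leads to an efficient algorithm when the objective also measures the quality of the fit.

The result is asymptotic: $c_0$ is small, the polynomial is large, and we make no claim about practical speed. Most outliers must be uniform. At polylogarithmic degree the tolerance must shrink polylogarithmically, and poorly connected graphs such as sliding windows are not covered. Theorem 8 uses inlier laws that vary between edges, so the complexity of the count under identical Gaussian noise remains open.

## A PROOFS

**Conventions.** The norm $\|\cdot\|$ is spectral. For a block column, $\|\cdot\|_\infty$ is the largest norm of a block. Scalar matrices act on block columns blockwise, and $\Pi=\mathbf 1\mathbf 1^\top/N$. We write $e^v$ for the rotation with angle-axis vector $v$. The map $v\mapsto e^v$ is $1$-Lipschitz (Hartley & Kahl, 2009).

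Hypothesis (H2) gives

$$\varepsilon\le\eta^{2/3},\qquad\varepsilon^3\Delta\le\eta^2D,\qquad\log N\le\eta^2D,\qquad\sqrt{\Delta\log N}\le\eta D.\tag{5}$$

Taking $c_0$ small makes $T\varepsilon$, $T\delta$, $T\gamma=O(c_0)$ and $1/N$ as small as needed.

We use two standard matrix inequalities.

* *Matrix Bernstein* (Tropp, 2012). Let $G_k$ be independent centred matrices of dimension $N^{O(1)}$ and norm at most $a$. Let $v$ bound the norms of $\sum\mathbb E\,G_kG_k^\top$ and $\sum\mathbb E\,G_k^\top G_k$. Then $\|\sum G_k\|=O(\sqrt{v\log N}+a\log N)$ with probability at least $1-N^{-10}$.
* *The $\sin\Theta$ theorem* (Davis & Kahan, 1970). Let $V$ hold the top $k$ eigenvectors of a symmetric matrix $B$, and let $V'$ have $k$ orthonormal columns. Suppose all eigenvalues of a symmetric $\Lambda'$ exceed the remaining eigenvalues of $B$ by at least $g$. Then $\|V-V'O\|\le\sqrt2\,\|BV'-V'\Lambda'\|/g$ for some orthogonal $O$.

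### A.1 Proof of Lemma 2 (the checks pass)

*Idea.* The inlier graph mixes in $O(T)$ steps, so the top eigenvectors are nearly constant in the true gauge. At frequency $1/\varepsilon$, a small error in the representation is a small multiple of $\varepsilon$ in angle. The estimates below hold simultaneously with probability $1-O(N^{-2})$.

**Step 1 (few exceptional edges).** Let $\mathcal I_*$ be the set of edges drawn from $\nu_e$, with adjacency matrix $A_*$ and Laplacian $L_*$. Call $e$ *exceptional* if $e\in\mathcal I_*$ and $|Z_e^*|>\eta\varepsilon$, or if $e\notin\mathcal I_*$ and $|Z_e^*|\le3\varepsilon$. A ball of radius $t$ has Haar measure $O(t^3)$. By (H3), (5) and Chernoff bounds, all degrees in $\mathcal I_*$ are $(1+O(\eta))D$, and each node meets $O(\eta^2D)$ exceptional edges.

**Step 2 (the inlier graph mixes).** By matrix Bernstein, $E=A_*/D-\Pi$ has norm at most $\lambda+O(\sqrt{\log N/D})$. Hypothesis (H1) gives $\log N\le\frac T2\log\Delta\le T\sqrt\Delta$. With (5), this yields
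$$\frac{\log N}D\le\eta\sqrt{\frac{\log N}\Delta}\le\eta\sqrt T\,\lambda^{1/2}.$$
Hence $\|E\|\le\lambda^{1/4}(1+1/T)$, and $\|E^{4T}\|_\infty\le\sqrt N\|E\|^{4T}=O(N^{-1/2})$.

Let $D'$ be the largest degree in $\mathcal I_*$. The matrix $\mathsf P=\mathrm{Id}-L_*/D'$ is symmetric and stochastic, and $\|\mathsf P-\Pi-E\|_\infty=O(\eta)$. Every power of $\mathsf P-\Pi$ has $\infty$-norm at most $2$. Expanding $E^{4T}$ around $\mathsf P-\Pi$ gives
$$\|\mathsf P^{4T}-\Pi\|_\infty\le O(N^{-1/2})+2\big((1+O(\eta))^{4T}-1\big)\le\tfrac12.$$
So $\mathcal I_*$ is connected, and $L_*^+=\frac1{D'}\sum_{t\ge0}(\mathsf P^t-\Pi)$ satisfies

$$\|L_*^+\|\le\|L_*^+\|_\infty=O(T/D).\tag{6}$$

**Step 3 (the spectrum).** Conjugate $B=B_\ell(\mathcal E)$ by the block diagonal matrix with blocks $\rho_\ell(R_i^*)$, so that the truth becomes the identity. The eigenvalues of $\rho_\ell(Z)$ are $\exp(\mathrm i\,t|Z|)$ for integers $|t|\le\ell$. Therefore

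$$\tfrac12\min\{1,\ell|Z|\}\le\|\rho_\ell(Z)-\mathrm{Id}\|\le\ell|Z|.\tag{7}$$

The block of a non-exceptional inlier is thus $\mathrm{Id}+O(\eta)$. By Step 1,
$$B=(D\,\mathrm{Id}-L_*)\otimes\mathrm{Id}+G+H,$$
where $H$ collects the Haar edges, $G$ is symmetric, and the block norms in each row of $G$ sum to $O(\eta D)$.

Blurring preserves Haar measure. Given the inlier data, the edges of $H$ are therefore independent and centred, and $\|H\|=O(\sqrt{\Delta\log N})=O(\eta D)$. By (6), the top $2\ell+1$ eigenvalues of $B$ are $D+O(\eta D)$, and the others are at most $D-\Omega(D/T)$.

**Step 4 (leaving one node out).** Let $H_i$ be block row $i$ of $H$, and let $H^{(i)}$ be the part of $H$ in block row and column $i$. Both have norm at most $\sqrt{2\Delta}=O(\eta D)$. The matrix $B-H^{(i)}$ therefore has the same eigenvalue bounds as $B$.

Its top eigenvectors $V^{(i)}$ are independent of $H_i$. Matrix Bernstein gives $\|H_iV^{(i)}\|=O(\eta D)\|V^{(i)}\|_\infty$. Consequently,
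$$\|H^{(i)}V^{(i)}\|\le\|H_iV^{(i)}\|+\sqrt{2\Delta}\,\|V_i^{(i)}\|=O(\eta D)\|V^{(i)}\|_\infty.$$
The $\sin\Theta$ theorem gives $\|V-V^{(i)}O_i\|=O(T\eta)\|V^{(i)}\|_\infty$ for some orthogonal $O_i$. It follows that $\|V^{(i)}\|_\infty\le2\|V\|_\infty$, and then that $\|H_iV\|=O(\eta D)\|V\|_\infty$.

**Step 5 (reading off the rotations).** Write $BV=V\Lambda$. Then
$$L_*V=V(D\,\mathrm{Id}-\Lambda)+GV+HV,$$
and every block on the right has norm $O(\eta D)\|V\|_\infty$. By (6), each $V_i$ is within $O(T\eta)\|V\|_\infty$ of the mean block $\bar V$. Since $\|\bar V\|\le N^{-1/2}$, we obtain $V_i=\bar V+O(T\eta N^{-1/2})$.

The identity $V^\top V=\mathrm{Id}$ shows that all singular values of the square matrix $\sqrt N\,\bar V$ are $1+O(T\eta)$. Undoing the conjugation,
$$NV_iV_1^\top=\rho_\ell(R_i^*R_1^{*\top})+O(T\eta).$$
The upper bound in (7) shows that some net point fits this matrix to within $O(T\eta)$. The lower bound then gives the claimed accuracy of $\hat R_i$.

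**Step 6 (the four checks).** Every $\hat Z_e$ is now within $O(T\eta\varepsilon)$ of $R_1^*Z_e^*R_1^{*\top}$. For large $C_1$, each non-exceptional inlier is in the core and each non-exceptional Haar edge is far. This proves (B2), the degree bound in (B1), and $|\mathcal I|\ge DN/4$.

Also $\|L-L_*\|_\infty=O(\eta^2D)$. By (6), the series $\sum_{t\ge0}(L_*^+(L_*-L))^tL_*^+$ converges and inverts $L$ on mean-zero vectors. This completes (B1).

Matrix Bernstein gives $\|B_m(\mathcal E\setminus\mathcal I_*)\|=O(\eta D)$ for $1\le m\le\ell$. This matrix differs from $B_m(\mathcal F)$ only on exceptional edges, which proves (B4).

For (B3), orient all edges at a node towards it, and condition on $Z_e^*$ for one of them. Only $O(\varepsilon^3\Delta+\log N)$ Haar edges at that node have $Z_f^*$ within $5\varepsilon$ of $Z_e^*$. Add the exceptional edges and take a union bound. □

### A.2 Proof of Lemma 3 (local fits and their interactions)

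*Idea.* Near the incumbent, the Hessian is twice the core Laplacian plus a small perturbation. A Neumann series bounds its inverse entry by entry, uniformly in the accepted set.

**Step 1 (a contraction).** The function $q(z,u,v)=d(e^z,e^ve^{-u})^2$ is analytic near zero, and

$$q(z,u,v)=|z+u-v|^2+\text{terms of order at least three}.\tag{8}$$

Put $z_e=\log Z_e$ and $q_e(x)=q(z_e,x_i,x_j)$. For $s\in[0,1]^{\mathcal A}$, let
$$Q_s=\sum_{e\in\mathcal I}q_e+\sum_{e\in\mathcal A}s_eq_e.$$
For $\|x\|_\infty\le\varepsilon$, (8) gives $\nabla^2Q_s=2(L\otimes\mathrm{Id}+E)$. The block norms of $E$ are bounded entrywise by
$$\bar E=C(\varepsilon|L|+|L_{\mathcal A}|).$$
Here $C$ is an absolute constant, $L_{\mathcal A}$ is the Laplacian of $\mathcal A$, and absolute values are entrywise. By (B1) and (B2),
$$\big\||L^+|\bar E\big\|_\infty=O(T\varepsilon+T\eta^2)\le\tfrac12.$$

On mean-zero vectors, the map $x\mapsto x-\frac12L^+\nabla Q_s(x)$ has derivative $-L^+E$, so it is a $\frac12$-contraction. Since $\|\nabla Q_s(0)\|_\infty=O(\delta\varepsilon D)$, it moves zero by at most $\gamma\varepsilon/4$, where $\gamma$ is a large constant multiple of $T\delta$. It therefore has a unique fixed point $x(s)$ in the mean-zero ball $\|x\|_\infty\le\gamma\varepsilon$. This point is interior, so it is smooth in $s$ and in the measurements by the implicit function theorem. It does not depend on $Z_e$ when $s_e=0$.

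**Step 2 (stationarity).** At the fixed point, all blocks $\nabla_iQ_s$ equal one vector $g$. The objective is constant along the gauge curve $x_i(t)=\log(e^{x_i}e^{tg})$, whose velocity is $g+O(\varepsilon|g|)$ at each node. Hence $0\ge N|g|^2/2$, so $g=0$. Set $X_i(S)=e^{x_i(\mathbf 1_S)}$.

**Step 3 (second differences).** Define the symmetric matrix
$$\Gamma=\sum_{t\ge0}(|L^+|\bar E)^t|L^+|.$$
It depends only on $Y$, and $\|\Gamma\|_\infty=O(T/D)$. Differentiating the fixed-point equation gives
$$\frac{\partial x}{\partial s_f}=-\frac12\sum_{t\ge0}(-L^+E)^tL^+\nabla q_f.$$
The vector $\nabla q_f$ has size $O(\varepsilon)$ and is supported on the endpoints of $f$. Thus $|\partial x_i/\partial s_f|\le O(\varepsilon)\sum_{j\in f}\Gamma_{ij}$.

Extend $\Phi$ to the cube by $\Phi(s)=Q_s(x(s))+\varepsilon^2(M-|\mathcal I|-\sum_es_e)$. Stationarity gives $\partial_e\Phi=q_e(x(s))-\varepsilon^2$. For an absolute constant $C'$,
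$$|\partial_e\partial_f\Phi|\le J_{ef}:=C'\varepsilon^2\sum_{i\in e,\ j\in f}\Gamma_{ij}.$$
Integrating over a face of the cube proves (3). By (B2), $\sum_fJ_{ef}=O(\varepsilon^2\cdot(T/D)\cdot\eta^2D)$. □

### A.3 Proof of Theorem 4 (exact global reduction)

*Idea.* Moving $k$ nodes away from the rest gains only $O(\eta Dk)$ far edges, while expansion forces a much larger loss on the core. Stationarity of the local fit cancels the first-order terms, which makes the comparison exact.

**Step 1 (few far edges can be explained together).** Let $\chi_m=\operatorname{tr}\rho_m$ and $k=\lfloor1/(2\varepsilon)\rfloor$. Define
$$\varphi(Z)=\left(\frac{\sum_{m=0}^k(2m+1)\chi_m(Z)}{\sum_{m=0}^k(2m+1)^2}\right)^2=\sum_{m=0}^{2k}a_m\frac{\chi_m(Z)}{2m+1}.$$
The Clebsch–Gordan rule gives $a_m\ge0$. Evaluation at the identity gives $\sum a_m=1$, and orthonormality of characters gives $a_0=O(\varepsilon^3)$. Since $\chi_m(Z)=\sum_{|t|\le m}\cos(t|Z|)$, we have $\varphi\ge1/4$ when $|Z|\le2\varepsilon$.

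Fix any configuration and any node set $\mathcal B$. Let $\Psi$ have blocks $\rho_m(R_i)$ on $\mathcal B$ and zero elsewhere. For $1\le m\le 2k$, (B4) gives
$$\sum_{e\in\mathcal F,\ e\subseteq\mathcal B}\chi_m(R_j^\top Y_eR_i)=\tfrac12\operatorname{tr}\big(\Psi^\top B_m(\mathcal F)\Psi\big)\le(2m+1)\,C_1\eta D|\mathcal B|.$$
If $r_e\le\varepsilon$, then $|R_j^\top Y_eR_i|\le2\varepsilon$. Summing $\varphi\ge0$ over the far edges inside $\mathcal B$ yields

$$\#\{e\in\mathcal F:e\subseteq\mathcal B,\ r_e\le\varepsilon\}=O(\varepsilon^3\Delta+\eta D)|\mathcal B|=O(\eta D|\mathcal B|).\tag{9}$$

Taking $\mathcal B=\mathcal V$ and using (B2) proves the upper bound in (4). The incumbent explains the whole core, which proves the lower bound.

**Step 2 (a Poincaré inequality).** Let $d_\varepsilon=\min\{d,\varepsilon\}$. The Gaussian kernel provides a map $\psi$ into a Hilbert space with
$$\|\psi(X)-\psi(X')\|^2=2-2\exp(-\|X-X'\|_F^2/\varepsilon^2).$$
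This is within absolute constant factors of $d_\varepsilon(X,X')^2/\varepsilon^2$. Since $\|L^+\|\le C_1T/D$, every configuration satisfies

$$\frac1N\sum_{i,j}d_\varepsilon(X_i,X_j)^2\le O(T/D)\sum_{(i,j)\in\mathcal I}d_\varepsilon(X_i,X_j)^2.\tag{10}$$

**Step 3 (most nodes agree).** Let $\boldsymbol X$ minimise $F$. Core edges have $|Z_e|\le2\delta\varepsilon$. Comparing $\boldsymbol X$ with the incumbent and using (9),
$$\sum_{e\in\mathcal I}\min\{r_e(\boldsymbol X),\varepsilon\}^2\le4\delta^2\varepsilon^2|\mathcal I|+\varepsilon^2|\mathcal A|+O(\eta\varepsilon^2DN)=O(\delta\varepsilon^2DN).$$
On the core, $d_\varepsilon(X_i,X_j)\le\min\{r_e,\varepsilon\}+2\delta\varepsilon$. By (10), the mean of $d_\varepsilon(X_i,X_j)^2$ over all pairs is $O(T\delta\varepsilon^2)$. So some node has at least $N/2$ nodes within distance $\varepsilon/20$.

Choose the gauge that puts this node at the identity. Call $i$ *bad* if $|X_i|>\varepsilon/5$, and *good* otherwise. Let $\mathcal B$ be the set of bad nodes.

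A far edge between good nodes has residual above $\varepsilon$. If a far edge joins a bad node $j$ to a good node and has residual at most $\varepsilon$, its vote at $j$ lies within $2\varepsilon$ of $X_j$. By (B3), there are $O(\eta D)$ such edges at $j$. Together with (9), this shows that $\boldsymbol X$ explains $O(\eta D|\mathcal B|)$ far edges.

**Step 4 (coordinates at the local fit).** Let $S=\{e\in\mathcal A:r_e(\boldsymbol X)\le\varepsilon\}$ and $\boldsymbol X'=\boldsymbol X(S)$. Put
$$W_i=X_i'^\top X_i,\qquad z'_e=\log(X_j'^\top Z_eX'_i),\qquad\Xi=\sum_{(i,j)\in\mathcal I}d_\varepsilon(W_i,W_j)^2.$$
Then $r_e(\boldsymbol X)=d(e^{z'_e},W_jW_i^\top)$. We have $|z'_e|=O(\gamma\varepsilon)$ on $\mathcal I$ and $|z'_e|=O(\varepsilon)$ on $S$.

Each $W_i$ is within $\gamma\varepsilon$ of $X_i$. So each bad $W_i$ is at distance at least $\varepsilon/10$ from at least $N/2$ others, and (10) gives

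$$\varepsilon^2D|\mathcal B|=O(T)\,\Xi.\tag{11}$$

The good $W_i$ are pairwise within $\varepsilon/2$. Choose a good node $o$ that minimises $\sum_{i\text{ good}}d(W_o,W_i)^2$, and multiply all $W_i$ on the right by $W_o^\top$. This changes neither residuals nor pairwise distances. Put $w_i=\log W_i$ on good nodes and $w_i=0$ on bad nodes. Then $|w_i|\le\varepsilon/2$, and (10) gives

$$\sum_i|w_i|^2=O(T/D)\,\Xi.\tag{12}$$

**Step 5 (comparison, edge by edge).** The differential of $q(z,\cdot,\cdot)$ at the origin is exactly $(u,v)\mapsto-2\langle z,v-u\rangle$. Stationarity of $\boldsymbol X'$ therefore gives $\sum_{e\in\mathcal I\cup S}\langle z'_e,w_j-w_i\rangle=0$. Define
$$g_e=\min\{r_e(\boldsymbol X),\varepsilon\}^2-|z'_e|^2+2\langle z'_e,w_j-w_i\rangle.$$
Edges in $\mathcal A\setminus S$ cost $\varepsilon^2$ in both $F(\boldsymbol X)$ and $\Phi(S)$. By Step 3,
$$F(\boldsymbol X)-\Phi(S)\ge\sum_{e\in\mathcal I\cup S}g_e-O(\eta\varepsilon^2D|\mathcal B|).$$
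There are three cases for $e\in\mathcal I\cup S$.

* If both endpoints are good, then $r_e(\boldsymbol X)\le\varepsilon$. Taylor's theorem and (8) give $g_e\ge|w_j-w_i|^2-O(\varepsilon)(|w_i|^2+|w_j|^2)$. Also $|w_j-w_i|\ge d(W_i,W_j)$.
* If $e\in\mathcal I$ has a bad endpoint, then $r_e(\boldsymbol X)\ge d(W_i,W_j)-|z'_e|$. Hence $g_e\ge d_\varepsilon(W_i,W_j)^2-O(\gamma\varepsilon^2)$. There are at most $2D|\mathcal B|$ such edges.
* If $e\in S$ has a bad endpoint, then $g_e\ge-O(\varepsilon^2)$. There are $O(\eta^2D|\mathcal B|)$ such edges.

Summing and applying (11) and (12),
$$F(\boldsymbol X)-\Phi(S)\ge\big(1-O(T\varepsilon)-O(T\gamma)\big)\Xi\ge\Xi/2.$$

**Step 6 (equality).** Every $S'\subseteq\mathcal A$ satisfies $F(\boldsymbol X)\le F(\boldsymbol X(S'))\le\Phi(S')$. Taking $S'=S$ forces $\Xi=0$ and $F(\boldsymbol X)=\Phi(S)$, so $S$ minimises $\Phi$. The core is connected, so all $W_i$ coincide, and $\boldsymbol X$ equals $\boldsymbol X(S)$ up to gauge. At $\boldsymbol X(S)$, every core edge is explained and no far edge is. □

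### A.4 Proof of Proposition 5 (pruning is safe)

*Idea.* The undecided edges outside a block can change a comparison inside it by at most its cut.

We prove the following invariant:

$$\text{for every }Q\subseteq U,\quad P\text{ is the unique minimiser of }P'\mapsto\Phi(P'\cup Q)\text{ over }P'\subseteq U_0\setminus U.\tag{13}$$

It holds at the start. Suppose $C$ passes its test, with best subset $S$. Let $S'\subseteq C$ differ from $S$, and let $Q\subseteq U\setminus C$. Telescoping (3) gives
$$\Phi(P\cup S'\cup Q)-\Phi(P\cup S\cup Q)\ge\operatorname{gap}(C)-\operatorname{cut}(C)>0.$$
By (13), $P$ is the unique best choice outside $U$ for each choice inside $C$. Hence $P\cup S$ is the unique best choice outside $U\setminus C$, and the invariant persists. At $U=\emptyset$ it is the claim. □

### A.5 Proof of Theorem 6 (pruning finishes)

*Idea.* We sum the probability of declining over all possible undecided sets $U$. If every test fails, we extract one near-tie for each merge, in an order that lets their probabilities multiply.

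After $\zeta$ is added, $\kappa\sum_fJ_{ef}\le2^{-16}$ for every $e$.

**Step 1 (removing the earlier rounds).** Fix $U$ with $|U|>b$. If the algorithm reaches $U$, then (13) with $Q=\emptyset$ shows that $P$ is the unique minimiser $P_U$ of $\Phi$ over subsets of $U_0\setminus U$. By (i), $P_U$ depends only on variables outside $U$. Condition on those variables, and discard the case in which $P_U$ is not unique.

The algorithm visits each $U$ at most once, so we may draw a merging history for every $U$ in advance. It suffices to bound the probability that all tests of this history fail at $(U,P_U)$.

For $e\in C\subseteq U$, define
$$m_e(C)=\min_{S\subseteq C,\ e\in S}\Phi(P_U\cup S)-\min_{S\subseteq C,\ e\notin S}\Phi(P_U\cup S).$$
Let $\mathsf{Tie}(C,e)$ be the event $|m_e(C)|\le2\operatorname{cut}(C)$. It has three properties.

* If $C\ne U$ fails its test, then $\mathsf{Tie}(C,e)$ holds for some $e\in C$. Take an element on which the two best subsets differ.
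* By (i), the event depends only on $(\xi_f)_{f\in C}$.
* By (i) and (ii), its probability given all variables except $\xi_e$ is at most $4\kappa\operatorname{cut}(C)$.

**Step 2 (a forest that bounds the cuts).** Fix a history, with absorbed clusters $K_1,\dots,K_m$, and put $c_t=\operatorname{cut}(K_t)$. Give each cluster a *head*. A singleton is its own head. When $K_t$ is absorbed, join its head to the head of the receiving cluster by a link of weight $c_t$. The receiving cluster keeps its head.

The links form a rooted forest on $U$, whose roots are the final heads. The subtree below link $t$ is exactly $K_t$.

Delete any set of links, and let $C$ be a resulting component that contains no root. Then $C$ is one subtree $K_t$ with some smaller subtrees removed, so the algorithm tests $C$. Every pair separated by $C$ is separated by one of these subtrees. Hence

$$\operatorname{cut}(C)\le\text{the total weight of the deleted links incident to }C.\tag{14}$$

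**Step 3 (one near-tie per link).** Say that a link has *level* $j\in\mathbb Z$ if its weight lies in $(2^{j-1},2^j]$, and let $n_j$ count the links of level $j$. Mark the roots. Delete the links one level at a time, in increasing order. After each level, mark one element in every component that has no mark.

Each component then has exactly one mark, so level $j$ creates exactly $n_j$ new marks. List the newly marked components and their marks in order, as
$$(C_1,e_1),\dots,(C_m,e_m).$$
Call this a *marking sequence*. By construction, $e_a\notin C_{a'}$ whenever $a'>a$.

If all tests fail, the marks can be chosen so that every $\mathsf{Tie}(C_a,e_a)$ holds. Now fix a marking sequence. The events after the $a$-th do not depend on $\xi_{e_a}$, so we can integrate out $\xi_{e_1},\xi_{e_2},\dots$ in turn:

$$\Pr\Big[\bigcap_{a=1}^m\mathsf{Tie}(C_a,e_a)\Big]\le\prod_{a=1}^m4\kappa\operatorname{cut}(C_a).\tag{15}$$

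**Step 4 (summing over marking sequences).** Let $j(a)$ be the level at which $C_a$ is marked. The components marked at level $j$ are disjoint. By (14), their cuts sum to at most $2\sum_{i\le j}2^in_i$. Therefore
$$\sum_a\frac{\operatorname{cut}(C_a)}{2^{j(a)}}\le2\sum_j\sum_{i\le j}2^{i-j}n_i=4m.$$
The inequality of arithmetic and geometric means gives
$$\prod_a\operatorname{cut}(C_a)\le4^m\prod_a2^{j(a)}\le8^m\prod_tc_t.$$

To count the marking sequences, reverse the deletions. At the end, every component is a marked singleton. If a component splits into $k$ pieces, its mark is the mark of one of them, which leaves $k\le2^{k-1}$ choices. The values $k-1$ sum to $m$, so there are at most $2^m$ sequences. With (15),

$$\Pr[\text{all tests fail}\mid\text{history}]\le(64\kappa)^m\prod_tc_t.\tag{16}$$

**Step 5 (the cuts cancel).** A history that draws the pairs $(f_t,f'_t)$ has probability $\prod_tJ_{f_tf'_t}/c_t$. By (16),
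$$\Pr[\text{decline at }U]\le\sum_{\text{histories}}\ \prod_t64\kappa J_{f_tf'_t}.$$
The drawn pairs form a spanning forest of $U$ in which every tree has more than $b$ vertices. This forest need not be the forest of links.

We count the histories that draw a given forest. Let *phase* $j\ge0$ consist of the steps with $2^j\le|K_t|<2^{j+1}$. The smallest cluster size never decreases, so the phases occur in order. At the start of phase $j$ there are at most $|U|/2^j$ clusters, and hence at most that many pairs of the forest remain undrawn.

A merge in phase $j$ creates a cluster of size at least $2^{j+1}$. The clusters absorbed in the phase are therefore disjoint, and exactly one of the phase's ordered pairs starts in each of them. Since the next cluster is chosen by a fixed rule, the set of these ordered pairs determines the whole phase.

Each undrawn pair has three options: it is left for later, or it is drawn in one of two directions. So the number of histories is at most
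$$\prod_{j\ge0}3^{|U|/2^j}=9^{|U|}\le81^m,$$
where we used $m\ge|U|/2$.

**Step 6 (large trees are unlikely).** Sum over $U$ and use $64\cdot81<2^{13}$. The probability of declining inside the loop is at most $\exp(\Theta)-1$, where
$$\Theta=\sum_{\substack{\text{trees on subsets of }U_0\\\text{with at least }b\text{ pairs}}}\ \prod_{\{e,f\}\text{ in the tree}}2^{13}\kappa J_{ef}.$$
There are at most $4^k$ rooted plane trees with $k$ edges. For each shape, choose the root in at most $n$ ways and sum over the other vertices from the leaves inward. This gives
$$\Theta\le n\sum_{k\ge b}(4\cdot2^{13}\cdot2^{-16})^k=2n\,2^{-b}\le2n^{-2}.$$

**Step 7 (the final test).** By (13), the best subset in the final test completes $P$ to a global minimiser. If the test fails, another set has value within $2\zeta$ of the minimum. Then, for some $e$, the minima of $\Phi$ over all sets containing $e$ and over all sets avoiding $e$ differ by at most $2\zeta$. By (i) and (ii), this has probability at most $4n\kappa\zeta=4n^{-2}$. □

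### A.6 Proof of Lemma 7 (the measurements supply the randomness)

*Idea.* Moving a borderline measurement outward raises the cost of every set that accepts it, at a rate of order $\varepsilon$.

**Step 1 (conditional densities).** The pairs $(\tilde R_e,Y_e)$ are independent across edges. Given $Y$, the measurements therefore remain independent, and each has its original law restricted to the $h$-ball around $Y_e$.

For $e\in U_0$, we have $\varepsilon/2<|\hat Z_e|\le2\varepsilon$. By the accuracy of the incumbent, the whole ball corresponds to values of $Z_e^*$ in the shell of (H3). There the density with respect to $\mu$ lies between $1-p$ and $2(1-p)$. (If $p=1$, then $U_0$ is almost surely empty.) Write $Z_e=\hat Z_ee^{\xi_e}$. Then $\xi_e$ has Lebesgue density $O(h^{-3})$ on the ball $|\xi_e|\le h$.

The quantities $\mathcal I,\mathcal A,U_0$ and $J$ are fixed by the conditioning. Lemma 3 gives (3) and (i) for every value of $\xi$.

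**Step 2 (monotonicity).** Let $u_e$ be the unit vector with $\log\hat Z_e=|\hat Z_e|u_e$, and let $e\in S$. Differentiate $\Phi(S)$ with respect to $\xi_e$ in the direction $u_e$. By stationarity, only the explicit dependence of $q_e$ on $z_e$ contributes.

The derivative of $z_e$ is $u_e+O(\varepsilon)$. By (8), $\nabla_zq=2|\hat Z_e|u_e+O(\gamma\varepsilon+\varepsilon^2)$. The derivative of $\Phi(S)$ is therefore at least $\varepsilon/2$.

A minimum over sets containing $e$ increases at the same rate or faster. On each line parallel to $u_e$, it lies in a given interval of length $t$ only on a segment of length at most $2t/\varepsilon$. By Fubini's theorem, the probability is
$$O(h^{-3}\cdot h^2\cdot t/\varepsilon)=O\big(t/(\eta\varepsilon^2)\big).\qquad\square$$

### A.7 Proof of Theorem 8 (the count stays hard)

*Idea.* Replace each vertex of a MAX-CUT instance by a large group of nodes. Exact inliers confine all groups to a set of diameter $\varepsilon$. A slight excess of borderline measurements rewards adjacent groups for moving to opposite sides of it.

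**Step 1 (the instance).** Let $H$ be a graph on $n$ vertices, with $n$ large. Take $n$ groups of $k=n^{10}$ nodes, so that $N=n^{11}$. Use the complete measurement graph and $R_i^*=\mathrm{Id}$.

Fix a unit vector $u$. Let $\omega_\pm$ be the uniform law on the ball of radius $\varepsilon/20$ around $e^{\pm1.65\varepsilon u}$, and put $w=n^{-3}$. Between groups that are adjacent in $H$, use
$$\nu_e=(1-2w)\,\delta_{\mathrm{Id}}+w\,\omega_++w\,\omega_-,$$
where $\delta_{\mathrm{Id}}$ is the point mass at the identity. On all other edges, use $\nu_e=\delta_{\mathrm{Id}}$. Since $p$ and $\varepsilon$ are fixed and $w\to0$, (H1)–(H3) hold for large $n$. The instance can be sampled to polynomially many digits in polynomial time, with negligible error in distribution.

**Step 2 (the expected count encodes the cut).** Haar edges contribute a known constant to $\mathbb E\,C_\varepsilon(\boldsymbol R)$. The inlier contribution between groups is an average, over choices of one representative per group, of a function of those representatives. The contribution within a group is largest when its rotations coincide. The maximum is therefore attained with one rotation $X_a$ per group.

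If some pair of groups has $d(X_a,X_{a'})>\varepsilon$, it loses mass at least $1-2w$ from the point mass. This exceeds the total mass, at most $wn^2$, carried by $\omega_\pm$ over all pairs of groups. So at a maximum, all pairwise distances are at most $\varepsilon$.

Set $X_1=\mathrm{Id}$ and $t_a=\langle\log X_a,u\rangle$. All $t_a$ lie in an interval of length $\varepsilon+O(\varepsilon^2)<1.1\varepsilon$. A pair can collect mass from at most one of $\omega_\pm$, and only if
$$|t_a-t_{a'}|\ge0.6\varepsilon-O(\varepsilon^2)>0.55\varepsilon.$$
Every such pair crosses the midpoint of the interval, so the rewarded pairs lie in a cut of $H$. Conversely, placing the two sides of a cut at $\mathrm{Id}$ and $e^{0.8\varepsilon u}$ collects the full mass $w$ on each cut edge. Hence
$$\max_{\boldsymbol R}\mathbb E\,C_\varepsilon(\boldsymbol R)=K_0+p\,n^{17}\operatorname{maxcut}(H),$$
where $K_0$ is computable from $n$, $|E(H)|$, $p$ and $\varepsilon$.

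**Step 3 (the sampling error is smaller).** The condition $r_e\le\varepsilon$ is the quadratic inequality $\operatorname{tr}(\tilde R_e^\top R_jR_i^\top)\ge1+2\cos\varepsilon$. By Warren's bound (1968), $M\ge v$ polynomials of bounded degree in $v$ variables have at most $(O(M/v))^v$ sign patterns. With $v=9N$, each sample admits $\exp(O(N\log N))$ consensus sets.

Symmetrisation and the maximal inequality for finitely many Rademacher sums (Boucheron et al., 2013) now give
$$\mathbb E\sup_{\boldsymbol R}|C_\varepsilon(\boldsymbol R)-\mathbb E\,C_\varepsilon(\boldsymbol R)|=O\big(\sqrt{MN\log N}\big)=O\big(n^{16.5}\sqrt{\log n}\big).$$
By Markov's inequality, the integer nearest to $(C^*_\varepsilon-K_0)/(p\,n^{17})$ is $\operatorname{maxcut}(H)$ with probability $1-o(1)$. The assumed algorithm thus solves MAX-CUT with probability $2/3-o(1)$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
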